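\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assume}{Assumption}

\renewcommand{\S}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Max-Det Matrix Completion in Nearly Linear Time\\ on Every Bounded-Degree Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum determinant matrix completion (MDMC) is the maximum likelihood problem for a Gaussian graphical model. It also yields the graphical lasso estimator whenever thresholding identifies that estimator's signs. Its linear-time solvers need a sparse Cholesky factorization, which most sparse graphs do not have. This paper removes that requirement. On every bounded-degree graph, if the solution is well-conditioned, we compute a $(1\pm\epsilon)$ spectral approximation of it in $n\epsilon^{-2}\,\mathrm{polylog}(n/\epsilon)$ time. The algorithm is a stochastic gradient method that averages random probes with \emph{complex} weights. The weights cancel the bias of the entire trajectory to logarithmic order, so that every matrix element is accurate. The same bound holds for restricted graphical lasso under a strict complementarity margin. With no margin, randomly perturbed instances are solved to fixed accuracy in about $n^{5/3}$ time. Finally, we show that a truly subquadratic MDMC algorithm with polylogarithmic dependence on $1/\epsilon$ would refute the $k$-cycle hypothesis.
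\end{abstract}

\section{Introduction}

Suppose that we observe $N$ independent samples of an $n$-variate Gaussian distribution, form their sample covariance matrix $C$, and wish to estimate a sparse inverse covariance matrix. The two standard estimators are special cases of the convex program
\begin{align}
\hat X=\arg\min_{X\succ0}\ & \tr CX-\log\det X+\sum_{i,j}\lambda_{i,j}|X_{i,j}|\label{eq:rgl}\\
\text{subject to }\ & X_{i,j}=0\quad\forall(i,j)\notin G.\nonumber
\end{align}
Here $G$ is a sparsity pattern and $\lambda_{i,j}=\lambda_{j,i}\ge0$. If $G$ is complete and the off-diagonal elements carry a common weight $\lambda$, then (\ref{eq:rgl}) is the \emph{graphical lasso}~\cite{FHT}. If all weights vanish, it is Dempster's maximum likelihood estimator for the graph $G$~\cite{Dempster}. Following Zhang, Fattahi and Sojoudi~\cite{ZFS}, we call the general problem \emph{restricted graphical lasso} (RGL).

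Only the data on $G$ enter the problem. When $G$ has $O(n)$ elements, the input and the output therefore have linear size. The optimality conditions, however, involve the dense matrix $X^{-1}$. We ask whether the problem can nevertheless be solved in nearly linear time.

\subsection{Graphical lasso, MDMC, and fill-in}

With zero weights, (\ref{eq:rgl}) becomes
\begin{equation}
\hat X=\arg\min\{\tr CX-\log\det X:\ X\succ0,\ X_{i,j}=0\ \ \forall(i,j)\notin G\}.\label{eq:mdmc}
\end{equation}
This is known as \emph{maximum determinant matrix completion} (MDMC), because $\hat X^{-1}$ has the largest determinant among the positive definite matrices that agree with $C$ on $G$~\cite{GJSW}.

MDMC also gives a route to graphical lasso. Let $C_\lambda$ be obtained by soft-thresholding the off-diagonal elements of $C$ at level $\lambda$. Say that \emph{thresholding is exact} if the graphical lasso estimator, with unpenalized diagonal, has the sparsity pattern of $C_\lambda$ and the opposite off-diagonal signs. In that case the estimator solves (\ref{eq:mdmc}) with data $C_\lambda$ on the pattern of $C_\lambda$. Sufficient conditions are given in~\cite{Sojoudi,FS,ZFS}.

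On a chordal pattern, MDMC has a closed-form solution~\cite{DVR,FZS}. Other patterns are handled by embedding them in a chordal pattern $\tilde G$, which amounts to a symbolic Cholesky factorization. The Newton-CG method of~\cite{ZFS} takes $O(n\log\epsilon^{-1}\log\log\epsilon^{-1})$ time when this factorization has linear cost, with a constant that depends on conditioning and on the initial suboptimality.

Sparsity of $G$ does not imply sparsity of $\tilde G$. Almost all sparse graphs of sufficiently large constant average degree have quadratic fill-in~\cite{LRT}. On a bounded-degree expander, every chordal embedding contains a clique of size $\Omega(n)$, so the embedded problem is essentially dense.

\subsection{Main results}

Our main result is that nearly linear time needs no assumption on fill-in. Let $G$ be \emph{any} pattern with at most $d$ elements per row, and let the solution of (\ref{eq:mdmc}) have condition number at most $\kappa$. With high probability, we compute a matrix $X$ with pattern $G$ such that
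\begin{equation}
(1-\epsilon)\hat X\preceq X\preceq(1+\epsilon)\hat X\qquad\text{in}\qquad \frac{n}{\epsilon^{2}}\cdot\poly\Big(d,\kappa,\log\frac n\epsilon\Big)\text{ time.}\label{eq:main}
\end{equation}
To our knowledge, no subquadratic bound was known for this task on general bounded-degree graphs, even for fixed $\epsilon$ and $\kappa$. At the statistical scale $\epsilon=N^{-1/2}$, the running time is nearly linear in the size $nN$ of the data set.

The form of the guarantee matters. A small objective gap per variable controls only the average error, and permits many elements to be completely wrong. The bound (\ref{eq:main}) controls every partial correlation and every element of the completion at once.

Section~\ref{sec:results} states the result for RGL. The bound (\ref{eq:main}) holds for graphical lasso whenever thresholding is exact, and for RGL whenever strict complementarity holds with margin $\epsilon$. Under neither condition, we obtain roughly $n^{5/3}$ time for randomly perturbed data. The algorithm is described in Section~\ref{sec:alg}.

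Section~\ref{sec:lower} explains why $\epsilon$ enters polynomially. We reduce cycle detection in sparse directed graphs to high-accuracy MDMC on graphs of degree three. Under the $k$-cycle hypothesis, the logarithmic dependence on $1/\epsilon$ in~\cite{ZFS} therefore cannot be extended to all sparse graphs.

These are complexity results. The exponents of the polynomial in (\ref{eq:main}) are large and unoptimized, and we make no claim about practical speed. We also take the data on $G$ as given, and do not accelerate the thresholding step.

\subsection{Related Work}

\textbf{Algorithms for graphical lasso.} Coordinate descent~\cite{FHT}, proximal Newton~\cite{BigQUIC} and proximal gradient~\cite{Rolfs} methods need at least quadratic time per pass in the worst case. Our deterministic recursion is a smoothed version of the proximal gradient method of~\cite{Rolfs}. The closest randomized method is that of Atchad\'e, Mazumder and Chen~\cite{AMC}, who replace $X^{-1}$ by a Monte Carlo average. Their analysis is in the Frobenius norm, and their cost bound is cubic. Peixoto~\cite{Peixoto} gives a subquadratic greedy method, for which we know of no worst-case bound on the distance to $\hat X$.

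\textbf{Algorithms for MDMC.} The methods of~\cite{DVR,FZS,ZFS} use chordal structure. They remain preferable at high accuracy when fill-in is small, and they do not require bounded degree. One can also obtain linear cost by imposing sparsity on a Cholesky factor of $X$~\cite{Derrickson}, but this changes the estimator. Another option is to exploit the exponential decay of $X^{-1}$ with graph distance~\cite{DMS}. On an expander, neighborhoods can grow faster than the elements decay.

\textbf{Randomized probing.} Estimating traces and selected elements of a matrix function from random vectors is classical~\cite{Hutchinson,BKS}, and yields linear-time approximations of $\log\det X$~\cite{HMS}. Such estimates have been used inside nonlinear iterations for electronic structure~\cite{KoLi,CaiLindsey} and for entropic semidefinite programs~\cite{Lindsey}, where linear total cost was observed empirically. Our contribution is an elementwise bound on the outcome of the nonlinear iteration, using polylogarithmically many probes.

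\textbf{Bias cancellation.} Stefanski~\cite{Stefanski} used imaginary noise to remove the bias of an analytic function of a Gaussian mean. Koltchinskii and Zhilova~\cite{KZ} combine high-order bias reduction with Gaussian concentration, as we do. Complex coefficients with vanishing power sums are used to raise the order of time integrators~\cite{CCDV,GJM}. Our weights are the complex Euler steps that reproduce the truncated exponential series.

\subsection*{Notations}

Throughout, $n\ge2$ and $0<\epsilon\le1/2$. A pattern $G\subseteq\{1,\dots,n\}^2$ is symmetric, contains the diagonal, and has at most $d$ elements per row. We write $\S_G^n$ for the real symmetric matrices with this pattern, and $\V_G$ for the complex symmetric (not Hermitian) ones. The projection $P_G$ zeroes the elements outside $G$, and $\Pi(M)=P_G(M+M^\top)/2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The largest modulus of an element, including the diagonal, is $\|\cdot\|_{\max}$. Thus $\|M\|\le d\|M\|_{\max}$ on $\V_G$. The elementwise product is $\circ$.

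The symbol $\poly$ denotes a quantity bounded by a fixed polynomial in $d$, $\kappa$ and $\log(n/\epsilon)$. Arithmetic operations, exponentials, logarithms and Gaussian draws have unit cost.

\section{\label{sec:results}Restricted graphical lasso and MDMC in nearly linear time}

Put $Z=P_G(\hat X^{-1}-C)$. The optimality conditions for (\ref{eq:rgl}) say that, for every $(i,j)\in G$,
\begin{equation}
|Z_{i,j}|\le\lambda_{i,j},\qquad Z_{i,j}=\lambda_{i,j}\,\mathrm{sign}(\hat X_{i,j})\ \text{ if }\hat X_{i,j}\ne0.\label{eq:kkt}
\end{equation}
Our error bound involves the penalized elements that are about to enter or leave the support.

\begin{defn}
An element $(i,j)\in G$ is \textbf{$\epsilon$-degenerate} if $\lambda_{i,j}>0$ and
\[
|\hat X_{i,j}|+\lambda_{i,j}-|Z_{i,j}|\le\epsilon.
\]
The set of these elements is denoted by $G_\epsilon$.
\end{defn}

\begin{thm}\label{thm:main}
Suppose that (\ref{eq:rgl}) has a solution with $I\preceq\hat X\preceq\kappa I$. Given the data on $G$ and the numbers $\kappa$ and $\epsilon$, the algorithm of Section~\ref{sec:full} returns, with probability at least $1-1/n$, a matrix $X\in\S_G^n$ with
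\[
\|X-\hat X\|\le\epsilon\big(1+\sqrt{|G_\epsilon|}\big).
\]
It uses $n\epsilon^{-2}\cdot\poly$ time and $O(nd)+\poly$ memory.
\end{thm}
\begin{proof}
See Section~\ref{sec:full}.
\end{proof}

If $G_\epsilon$ is empty, we obtain (\ref{eq:main}), because $\hat X\succeq I$. For MDMC this is automatic.

\begin{cor}\label{cor:mdmc}
Given an upper bound $\kappa$ on the condition number of the solution of (\ref{eq:mdmc}), one can achieve (\ref{eq:main}) with probability at least $1-1/n$. The same is true for graphical lasso, given $C_\lambda$, if thresholding is exact and $C_\lambda$ has at most $d$ nonzeros per row.
\end{cor}
\begin{proof}
The number $C_{1,1}=(\hat X^{-1})_{1,1}$ lies between the extreme eigenvalues of $\hat X^{-1}$. Dividing $C$ by $\kappa C_{1,1}$ therefore places the spectrum of the solution in $[1,\kappa^2]$. Apply Theorem~\ref{thm:main} with zero weights and undo the scaling. If thresholding is exact, then (\ref{eq:kkt}) shows that $\hat X^{-1}$ agrees with $C_\lambda$ on the pattern of $C_\lambda$. This is the optimality condition for MDMC with data $C_\lambda$.
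\end{proof}

A large instance of RGL will usually have some degenerate elements. In the sense of smoothed analysis~\cite{ST}, there are few enough of them to give a subquadratic algorithm.

\begin{cor}\label{cor:smooth}
Fix $G$ and the weights, and let $C$ be random. Suppose that each penalized element $C_{i,j}$, with $(i,j)\in G$ and $i\le j$, has conditional density at most $\phi$ given the other upper-triangular elements on $G$, where $\phi\ge1$. Let $\mathcal E$ be the event that $\hat X$ exists and $I\preceq\hat X\preceq\kappa I$. For $0<\eta\le1$, one can compute $X$ with $\|X-\hat X\|\le\eta$, with probability at least $\Pr(\mathcal E)-1/10-1/n$, in time
\[
\big(n\eta^{-2}+n^{5/3}\phi^{2/3}\eta^{-4/3}\big)\cdot\poly\big(d,\kappa,\log(n\phi/\eta)\big).
\]
\end{cor}
\begin{proof}
Fix all data except $C_{i,j}=C_{j,i}$. Consider two values of this element for which $\mathcal E$ holds and $(i,j)\in G_\epsilon$, and let $X$ and $X'$ be the solutions. Put $E=X-X'$ and $M=X'^{-1}-X^{-1}$. Then $E=X'MX$, so
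\[
\tr EM=\tr X'MXM\ge\|M\|_F^2 .
\]
By (\ref{eq:kkt}), every position other than $(i,j)$ and $(j,i)$ contributes a nonpositive term to $\tr EM$. Hence $|M_{i,j}|\le|E_{i,j}|\le2\epsilon$.

Over all such values, $(\hat X^{-1})_{i,j}$ thus stays in an interval of length $2\epsilon$, while $|Z_{i,j}|\in[\lambda_{i,j}-\epsilon,\lambda_{i,j}]$. So $C_{i,j}$ lies in a union of two intervals of length $3\epsilon$. This gives $\E[|G_\epsilon|1_{\mathcal E}]\le6nd\phi\epsilon$. By Markov's inequality, the probability that $\mathcal E$ holds and $|G_\epsilon|>60nd\phi\epsilon$ is at most $1/10$. Now apply Theorem~\ref{thm:main} with $\epsilon=\min\{\eta/2,(\eta^2/(240nd\phi))^{1/3}\}$.
\end{proof}

\section{\label{sec:alg}Proposed Algorithm}

We may assume that $\kappa$ is an integer. The algorithm rests on four observations.

\textbf{1. The solution is the fixed point of a contraction.} A proximal gradient step applies the matrix function $X\mapsto X+\frac12X^{-1}$, followed by an elementwise function. Both can be modified so that the step is analytic and contracts in the Frobenius norm from any starting point in a fixed ball.

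\textbf{2. Probing is cheap, but it creates bias.} A step can be estimated from $s$ random vectors, with error of order $s^{-1/2}$ per element. Contraction then bounds the final error only by $\sqrt{n/s}$. A polynomial loss cannot be avoided by a Lipschitz argument alone. For example, $x\mapsto n^{-1/2}\sum_i(1-\cos x_i)$ is $1$-Lipschitz on $\R^n$, yet independent Gaussian errors of variance $1/s$ at the origin shift its mean by about $\sqrt n/(2s)$.

\textbf{3. Complex weights cancel the bias.} A nonzero real error has a positive second moment, but a complex error $\xi$ can satisfy $\E\xi=\E\xi^2=\dots=\E\xi^k=0$. We choose the averaging weights so that all joint moments of the errors vanish up to order $k$.

\textbf{4. Without bias, Frobenius stability gives elementwise accuracy.} Stability bounds the gradient of each element with respect to the random vectors. Gaussian concentration then keeps that element near its mean, with no dimension factor. The difficulty is that stability holds only near the exact trajectory. We resolve this circularity by induction on the order of an expansion in the noise.

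\subsection{An analytic contraction}

We work with a general class of recursions, described by an integer $D\ge5$ and a number $B\ge1$.

\begin{assume}\label{ass}
The real polynomial $p$ has degree at most $D$, and $|p|\le2$ and $|p'|\le1$ on $[-1,1]$. For each $(i,j)\in G$, the function $q_{i,j}=q_{j,i}$ is holomorphic on the strip $|\mathrm{Im}\,y|<1/B$ and real on $\R$. For all real $y$ and all $l\ge1$,
\[
|q_{i,j}(y)|\le\frac1{2d},\qquad|q_{i,j}^{(l)}(y)|\le(l-1)!\,B^{l-1}.
\]
\end{assume}

Let $Q(Y)\in\V_G$ have elements $q_{i,j}(Y_{i,j})$ on $G$. Let $\Phi(Y)=p(Q(Y))$, where $p$ acts as a matrix polynomial. The \emph{exact recursion} is
\begin{equation}
\bar Y_0=0,\qquad\bar Y_t=\Pi\big(\Phi(\bar Y_{t-1})\big).\label{eq:exact}
\end{equation}

\begin{prop}\label{prop:exact}
Under the hypotheses of Theorem~\ref{thm:main}, let $R=4d\kappa$. In $O(nd)+\poly$ time, one can construct $p$ and $Q$ satisfying Assumption~\ref{ass}, and an integer $T$, such that $D$, $T$ and $\epsilon B$ are at most $\poly$ and
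\[
\|R\,Q(\bar Y_T)-\hat X\|_F\le\frac\epsilon4\big(3+\sqrt{|G_\epsilon|}\big).
\]
Each $q_{i,j}$ can be evaluated in $O(1)$ operations.
\end{prop}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

Evaluating (\ref{eq:exact}) one column at a time takes quadratic time. It remains to follow the same trajectory more cheaply.

\subsection{Probing with complex weights}

Factor the truncated exponential series as
\[
\sum_{j=0}^k\frac{u^j}{j!}=\prod_{b=1}^k(1+\omega_bu).
\]
Let $s$ be a multiple of $k$, and let the list $w_1,\dots,w_s$ contain $s/k$ copies of each number $k\omega_b/s$. For $k=2$, the weights are $(1\pm\sqrt{-1})/s$. Given independent standard Gaussian \emph{probes} $z_1,\dots,z_s\in\R^n$, define
\begin{equation}
W=\sum_{a=1}^sw_az_az_a^\top.\label{eq:W}
\end{equation}

\begin{lem}\label{lem:weights}
We have $|w_a|\le8/s$ for all $a$. Every monomial of degree between $1$ and $k$ in the elements of $W-I$ has mean zero.
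\end{lem}
\begin{proof}
For $|u|\le k/8$, the truncated series differs from $e^u$ by at most
\[
\frac{2|u|^{k+1}}{(k+1)!}\le2(e/8)^{k+1}<e^{-k/8}\le|e^u|.
\]
So it has no zero in this disk, and $|\omega_b|\le8/k$. Its logarithm is $u+O(u^{k+1})$. Comparing coefficients gives $\sum_aw_a=1$ and $\sum_aw_a^j=0$ for $2\le j\le k$.

Hence $W-I=\sum_aw_a(z_az_a^\top-I)$. A joint cumulant of $j$ of its elements equals $\sum_aw_a^j$ times the corresponding cumulant for $z_1z_1^\top-I$. The second factor is zero for $j=1$, and the first is zero for $2\le j\le k$. Moments are sums of products of cumulants, so the moments of orders $1,\dots,k$ vanish.
\end{proof}

Let $W_1,W_2,\dots$ be independent copies of $W$, built from probes $z_{t,a}$. The \emph{probed recursion} is
\begin{equation}
Y_0=0,\qquad Y_t=\Pi\big(\Phi(Y_{t-1})W_t\big)=\sum_{a=1}^sw_a\,\Pi\big([\Phi(Y_{t-1})z_{t,a}]\,z_{t,a}^\top\big).\label{eq:probed}
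\end{equation}
Each bracketed vector takes $D$ products with the sparse matrix $Q(Y_{t-1})$. Processing one probe at a time, a step takes $O(ndDs)$ time and $O(nd)$ working memory.

\subsection{Polylogarithmically many probes suffice}

The following theorem is the technical core of the paper. The number of probes depends on $n$ only through $k$, which is logarithmic.

\begin{thm}\label{thm:track}
Let Assumption~\ref{ass} hold, let $T\ge1$, and suppose that
\begin{equation}
0<\theta\le\frac1{8T(40dD^3+B)},\qquad k=\Big\lceil4\log_2\frac n\theta\Big\rceil,\qquad s\ge\Big(\frac{2^{14}dDTk^5}{\theta}\Big)^2.\label{eq:params}
\end{equation}
With probability at least $1-1/n$, the iterates (\ref{eq:probed}) are defined for all $t\le T$ and satisfy
\[
\|Y_t-\bar Y_t\|_{\max}\le\theta,\qquad\|Q(Y_t)-Q(\bar Y_t)\|\le2d\theta.
\]
It suffices to compute the weights to $O(k)$ significant bits.
\end{thm}
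\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

\subsection{\label{sec:full}The full algorithm}

Construct $p$, $Q$ and $T$ by Proposition~\ref{prop:exact}. Let $\theta$ be the smaller of $\epsilon/(8dR)$ and the upper bound in (\ref{eq:params}). Define $k$ by (\ref{eq:params}), and let $s$ be the smallest admissible multiple of $k$. Run (\ref{eq:probed}) for $T$ steps, reporting failure if an element leaves the strip of Assumption~\ref{ass}. Return the elementwise real part
\[
X=R\cdot\mathrm{Re}\,Q(Y_T).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking real parts does not increase the spectral norm. By Theorem~\ref{thm:track}, with probability at least $1-1/n$,
\[
\|X-R\,Q(\bar Y_T)\|\le2dR\theta\le\epsilon/4.
\]
Adding the error in Proposition~\ref{prop:exact} gives the claimed accuracy. Since $1/\theta\le\epsilon^{-1}\poly$, we have $k\le\poly$ and $s\le\epsilon^{-2}\poly$. The $k$ roots that define the weights can be approximated in time polynomial in $k$. The $T$ steps take $O(ndDsT)=n\epsilon^{-2}\poly$ time.
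\end{proof}

\section{\label{sec:lower}The Cost of High Accuracy}

For MDMC, the exact recursion takes $n^2\cdot\poly$ time, which is polylogarithmic in $1/\epsilon$. The probed recursion is nearly linear in $n$ but polynomial in $1/\epsilon$. The next reduction is evidence that the two advantages cannot be combined on general sparse graphs.

\begin{thm}\label{thm:lower}
Fix $\ell\ge3$. Detecting a cycle of length $\ell$ in a directed graph with $m$ edges reduces, in randomized $m\,\mathrm{polylog}\,m$ time, to solving $O(\log m)$ instances of MDMC to elementwise accuracy $\epsilon=m^{-O(\ell)}$. Each instance has $n=O(m\log m)$ variables, a graph of maximum degree three, and a solution with condition number at most $3/2$. Each arises from a graphical lasso problem for which thresholding is exact.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The $k$-cycle hypothesis~\cite{Ancona} asserts that for every $a<2$ there is a length $\ell$ for which this detection problem has no randomized $O(m^a)$ time algorithm. An MDMC solver running in $n^a\epsilon^{-o(1)}$ time on the instances above, with $1\le a<2$, would detect cycles of every fixed length in $m^{a+o(1)}$ time. It would therefore refute the hypothesis. The reduction itself is unconditional. It follows the spirit of the reductions from triangle detection to spectral sums in~\cite{MNSUW}.

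\section{Conclusions}

Linear-time algorithms for MDMC have relied on sparse Cholesky factorization. We showed that bounded degree and good conditioning are enough for nearly linear time, at any inverse-polylogarithmic accuracy in the spectral norm. Under the $k$-cycle hypothesis, they are not enough at high accuracy. The main tool, Theorem~\ref{thm:track}, applies to any recursion that alternates a matrix function and an elementwise function satisfying Assumption~\ref{ass}.

Two questions remain. The first is the best exponent of $1/\epsilon$. The second is whether the term $\sqrt{|G_\epsilon|}$ can be removed for worst-case RGL. Our cancellation needs analyticity, and does not apply at the corner of the $\ell_1$ penalty.

\begin{thebibliography}{99}\small
\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM}, 42, 1995.
\bibitem{Ancona} B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In \emph{ICALP}, 2019.
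\bibitem{AMC} Y. F. Atchad\'e, R. Mazumder, and J. Chen. Scalable computation of regularized precision matrices via stochastic optimization. arXiv:1509.00426, 2015.
\bibitem{BKS} C. Bekas, E. Kokiopoulou, and Y. Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.}, 57, 2007.
\bibitem{CaiLindsey} Y. Cai and M. Lindsey. Toward optimal-scaling DFT: stochastic Hartree theory in the thermodynamic and complete basis set limits at arbitrary temperature. arXiv:2504.15816, 2025.
\bibitem{CCDV} F. Castella, P. Chartier, S. Descombes, and G. Vilmart. Splitting methods with complex times for parabolic equations. \emph{BIT}, 49, 2009.
\bibitem{DVR} J. Dahl, L. Vandenberghe, and V. Roychowdhury. Covariance selection for nonchordal graphs via chordal embedding. \emph{Optim. Methods Softw.}, 23, 2008.
\bibitem{DMS} S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.
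\bibitem{Dempster} A. P. Dempster. Covariance selection. \emph{Biometrics}, 28, 1972.
\bibitem{Derrickson} C. Derrickson, A. Montoison, V. Rao, C. J. Geoga, and M. Anitescu. Fast nonparametric estimation of sparse precision matrices with a priori sparsity structure. arXiv:2611.03462, 2026.
\bibitem{FS} S. Fattahi and S. Sojoudi. Graphical lasso and thresholding: equivalence and closed-form solutions. \emph{JMLR}, 20, 2019.
\bibitem{FZS} S. Fattahi, R. Y. Zhang, and S. Sojoudi. Sparse inverse covariance estimation for chordal structures. arXiv:1711.09131, 2017.
\bibitem{FHT} J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9, 2008.
\bibitem{GJM} J. D. George, S. Y. Jung, and N. M. Mangan. Walking into the complex plane to ``order'' better time integrators. Preprint, 2021.
\bibitem{GJSW} R. Grone, C. R. Johnson, E. M. S\'a, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.}, 58, 1984.
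\bibitem{HMS} I. Han, D. Malioutov, and J. Shin. Large-scale log-determinant computation through stochastic Chebyshev expansions. In \emph{ICML}, 2015.
\bibitem{BigQUIC} C.-J. Hsieh, M. A. Sustik, I. S. Dhillon, P. Ravikumar, and R. Poldrack. BIG \& QUIC: sparse inverse covariance estimation for a million variables. In \emph{NIPS}, 2013.
\bibitem{Hutchinson} M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 18, 1989.
\bibitem{KoLi} T. Ko and X. Li. Stochastic algorithms for self-consistent calculations of electronic structures. arXiv:2107.01454, 2021.
\bibitem{KZ} V. Koltchinskii and M. Zhilova. Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Ann. Statist.}, 49, 2021.
\bibitem{Lindsey} M. Lindsey. Fast randomized entropically regularized semidefinite programming. arXiv:2303.12133, 2023.
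\bibitem{LRT} R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{Mackey} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.}, 42, 2014.
\bibitem{MNSUW} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. In \emph{ITCS}, 2018.
\bibitem{Peixoto} T. P. Peixoto. Scalable network reconstruction in subquadratic time. arXiv:2401.01404, 2024.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{Rolfs} B. Rolfs, B. Rajaratnam, D. Guillot, I. Wong, and A. Maleki. Iterative thresholding algorithm for sparse inverse covariance estimation. In \emph{NIPS}, 2012.
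\bibitem{Sojoudi} S. Sojoudi. Equivalence of graphical lasso and thresholding for sparse graphs. \emph{JMLR}, 17, 2016.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
\bibitem{Stefanski} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18, 1989.
\bibitem{ZFS} R. Y. Zhang, S. Fattahi, and S. Sojoudi. Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. In \emph{ICML}, 2018. arXiv:1802.04911.
\end{thebibliography}

\appendix

\section{\label{app:exact}Restricted graphical lasso as an analytic contraction}

This appendix proves Proposition~\ref{prop:exact}. Recall that $R=4d\kappa$, and set
\[
\mu=\frac1{8\kappa^2},\qquad\nu=\Big\lceil18\log\frac{8\kappa n}{\mu\epsilon}\Big\rceil,\qquad\beta=\frac{16\log(en)}{\mu\epsilon},\qquad T=\Big\lceil\frac1\mu\log\frac{12\kappa n}\epsilon\Big\rceil.
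\]
We first replace the function $h(x)=x+1/(2x)$ by a polynomial that contracts on all of $[-R,R]$.

\begin{lem}\label{lem:poly}
In $\poly$ time one can compute a real polynomial $f$ of degree at most $2\nu R^2+1$, with $f(1)=3/2$, such that
\[
|f'|\le1-\mu\ \text{ on }[-R,R],\qquad|f-h|\le\frac{\mu\epsilon}{4n}\ \text{ on }[1,\kappa].
\]
\end{lem}
\begin{proof}
For $|x|\le R$, let $\xi_x$ be binomial with $\nu R^2$ trials and success probability $x^2/R^2$. Its mean is $\nu x^2$. The function $\chi(x)=\Pr(2\nu/3\le\xi_x\le2\kappa^2\nu)$ is an explicit polynomial of degree at most $2\nu R^2$, and it is divisible by $x^2$. Define
\[
f(x)=\frac32+\int_1^x\chi(u)\Big(1-\frac1{2u^2}\Big)\,du.
\]
Markov's inequality gives $\chi(x)\le3x^2/2$, so $f'\ge-3/4$. If $|x|\le2\kappa$, then $f'(x)\le1-\mu$, because $0\le\chi\le1$. If $2\kappa\le|x|\le R$, then $2\kappa^2\nu$ is at most half the mean, and Chernoff's bound gives $f'(x)\le\chi(x)\le e^{-\nu x^2/8}\le3/4$. Since $\mu\le1/8$, this proves the first claim.

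On $[1,\kappa]$, Chernoff's bounds give $1-\chi\le e^{-\nu/18}+e^{-\nu/3}$. Integrating, $|f-h|\le2\kappa e^{-\nu/18}\le\mu\epsilon/(4n)$.
\end{proof}

Next we smooth the elementwise step. For $(i,j)\in G$, write $c_\pm=(C_{i,j}\pm\lambda_{i,j})/2$ and $(u)_+=\max\{u,0\}$, and define
\[
\psi_{i,j}(y)=-2\kappa+(y-c_-+2\kappa)_+-(y-c_-)_++(y-c_+)_+-(y-c_+-2\kappa)_+ .
\]
This function soft-thresholds $y-C_{i,j}/2$ at level $\lambda_{i,j}/2$, and clips the result to $[-2\kappa,2\kappa]$. When $\lambda_{i,j}=0$, the two middle terms cancel.

Obtain $\tilde\psi_{i,j}$ by replacing each $(u)_+$ with $\sigma(u)=\beta^{-1}\log(1+e^{\beta u})$. This convolves $\psi_{i,j}$ with the probability density $\sigma''(u)=\beta/(4\cosh^2(\beta u/2))$. On the real line, we therefore have
\begin{equation}
|\tilde\psi_{i,j}|\le2\kappa,\qquad0\le\tilde\psi'_{i,j}\le1,\qquad|\sigma(u)-(u)_+|\le\beta^{-1}e^{-\beta|u|}.\label{eq:softplus}
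\end{equation}
On the strip $|\mathrm{Im}\,u|\le1/\beta$, the function $\sigma$ is holomorphic and $|\cosh(\beta u/2)|\ge\cos(1/2)$. Hence $|\tilde\psi_{i,j}''|\le2\beta$ there. Cauchy's estimate gives $|\tilde\psi_{i,j}^{(l)}|\le2(l-2)!\,\beta^{l-1}$ on $\R$ for $l\ge2$.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Take
\[
p(x)=f(Rx)/R,\qquad q_{i,j}(y)=\tilde\psi_{i,j}(Ry)/R,\qquad D=2\nu R^2+1,\qquad B=2\beta R.
\]
The bounds above, together with $|f|\le R+5/2$ on $[-R,R]$, verify Assumption~\ref{ass}.

Let $F(X)\in\S_G^n$ have elements $\tilde\psi_{i,j}(f(X)_{i,j})$ on $G$. The matrices $\bar X_t=R\,Q(\bar Y_t)$ satisfy $\bar X_t=F(\bar X_{t-1})$. They lie in the ball $\{X\in\S_G^n:\|X\|\le R\}$, as does $\hat X$. If $X$ and $X'$ have orthonormal eigenpairs $(x_i,u_i)$ and $(x'_j,u'_j)$, then
\[
\|f(X)-f(X')\|_F^2=\sum_{i,j}\big(f(x_i)-f(x_j')\big)^2(u_i^\top u'_j)^2.
\]
By Lemma~\ref{lem:poly} and (\ref{eq:softplus}), $F$ is therefore a $(1-\mu)$-contraction on this ball in the Frobenius norm.

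Let $y=h(\hat X)_{i,j}$, so that $y-C_{i,j}/2=\hat X_{i,j}+Z_{i,j}/2$. By (\ref{eq:kkt}) and $|\hat X_{i,j}|\le\kappa$, we have $\psi_{i,j}(y)=\hat X_{i,j}$. The distance from $y$ to the two outer corners of $\psi_{i,j}$ is at least $\kappa$. Its distance to $\{c_-,c_+\}$ is $|\hat X_{i,j}|+(\lambda_{i,j}-|Z_{i,j}|)/2$. Thus, outside $G_\epsilon$, every corner that does not cancel is at distance at least $\epsilon/2$ from $y$.

By (\ref{eq:softplus}), the error $|\tilde\psi_{i,j}(y)-\hat X_{i,j}|$ is always at most $4/\beta\le\mu\epsilon/4$. Outside $G_\epsilon$, it is at most $(4/\beta)e^{-\beta\epsilon/2}\le\mu\epsilon/(4n)$. Adding the error from replacing $h$ by $f$ gives
\[
\|F(\hat X)-\hat X\|_F\le\frac{\mu\epsilon}4\big(2+\sqrt{|G_\epsilon|}\big).
\]
Finally, $\|\bar X_0-\hat X\|_F\le3\kappa n$, so contraction yields
\[
\|\bar X_T-\hat X\|_F\le3\kappa ne^{-\mu T}+\mu^{-1}\|F(\hat X)-\hat X\|_F\le\frac\epsilon4\big(3+\sqrt{|G_\epsilon|}\big).\qedhere
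\]
\end{proof}

\section{\label{app:track}Following the Exact Recursion with Few Probes}

\subsection{Preliminaries}

The conditions (\ref{eq:params}) imply $k\ge16$, $k\ge4\log_2n$, and
\begin{equation}
\delta\equiv\frac{128dk^3}{\sqrt s}\le\frac\theta{128DTk^2},\qquad64D^2\delta\le\frac1{2T}.\label{eq:delta}
\end{equation}
For a random element $A$ of a normed space, write $\|A\|_{L^r}=(\E\|A\|^r)^{1/r}$. Linear maps carry the operator norm induced by the Euclidean norm on vectors and the Frobenius norm on matrices.

We use two published inequalities. The first is the Maurey--Pisier inequality~\cite{Pisier}. For a real polynomial $\varphi$ in a standard Gaussian vector, and $r\ge2$,
\begin{equation}
\|\varphi-\E\varphi\|_{L^r}\le\tfrac\pi2\sqrt r\,\|\nabla\varphi\|_{L^r}.\label{eq:pisier}
\end{equation}
The second is the matrix Khintchine inequality~\cite[Section 7]{Mackey}, applied to Hermitian dilations. For fixed complex $m\times m$ matrices $M_a$, independent uniform signs $\varepsilon_a$, and $r\ge3$,
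\begin{equation}
\Big\|\sum_a\varepsilon_aM_a\Big\|_{L^r}\le(2m)^{1/r}\sqrt r\,\Big(\sum_a\|M_a\|^2\Big)^{1/2}.\label{eq:khin}
\end{equation}

Our first lemma bounds the effect of one batch of probes $z=(z_1,\dots,z_s)$.

\begin{lem}\label{lem:noise}
Let $A$ and $A'$ be fixed complex $n\times n$ matrices. Define random linear maps on $\V_G$ and on $\R^{ns}$ by
\[
\mathcal N[E]=\Pi\big(AEA'(W-I)\big),\qquad\mathcal S[\dot z]=\Pi\big(A\,\nabla_zW[\dot z]\big).
\]
Then $\|\mathcal N\|_{L^{k^2}}\le\delta\|A\|\|A'\|$ and $\|\mathcal S\|_{L^{k^2}}\le\delta\|A\|$.
\end{lem}
\begin{proof}
We may assume $\|A\|=\|A'\|=1$. The degree bound gives, for vectors $u,v$ and $E\in\V_G$,
\[
\|\Pi(uv^\top)\|_F=\|\Pi(vu^\top)\|_F\le\sqrt d\,\|u\|_2\|v\|_\infty,\qquad\|Ev\|_2\le\sqrt d\,\|E\|_F\|v\|_\infty.
\]
Each coordinate of $Az_a$ has $L^{2k^2}$ norm at most $\sqrt2k$. So $\|Az_a\|_\infty$ has $L^{2k^2}$ norm at most $n^{1/(2k^2)}\sqrt2k\le2k$. The same holds for $\|A'z_a\|_\infty$ and $\|z_a\|_\infty$.

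The map $\mathcal T_a[E]=\Pi(AEA'z_az_a^\top)$ has norm at most $d\|A'z_a\|_\infty\|z_a\|_\infty$. Hence $\|\mathcal T_a\|_{L^{k^2}}\le4dk^2$. We have $\mathcal N=\sum_aw_a(\mathcal T_a-\E\mathcal T_a)$ and $\sum_a|w_a|^2\le64/s$. Symmetrize, apply (\ref{eq:khin}) conditionally with $m\le n^2$, and use the triangle inequality in $L^{k^2/2}$. This gives
\[
\|\mathcal N\|_{L^{k^2}}\le2\cdot2k\cdot\frac8{\sqrt s}\cdot4dk^2=\delta.
\]

For the second map, $\nabla_zW[\dot z]=\sum_aw_a(\dot z_az_a^\top+z_a\dot z_a^\top)$. By Cauchy--Schwarz,
\[
\|\mathcal S\|\le\sqrt d\,\Big(\sum_a|w_a|^2\big(\|z_a\|_\infty+\|Az_a\|_\infty\big)^2\Big)^{1/2}.
\]
The $L^{k^2}$ norm of the right side is at most $32k\sqrt{d/s}\le\delta$.
\end{proof}

Next, expand $p=\sum_{l\le D}b_lU_l$ in Chebyshev polynomials of the second kind. These are orthonormal for the semicircle probability measure on $[-1,1]$, so $\sum_l|b_l|\le2\sqrt{D+1}\le D$. The resolvent identity for the generating function $\sum_lU_l(X)u^l=((1+u^2)I-2uX)^{-1}$ gives
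\begin{equation}
U_l(X)-U_l(\bar X)=2\sum_{r<l}U_{l-1-r}(\bar X)\,(X-\bar X)\,U_r(X)\label{eq:cheb}
\end{equation}
for any matrices $X$ and $\bar X$. Let $Q'(Y)$ have elements $q'_{i,j}(Y_{i,j})$ on $G$. With $X=Q(Y)$, it follows that
\begin{equation}
\nabla\Phi(Y)[E]=\sum_{l\le D}\sum_{r<l}2b_l\,U_{l-1-r}(X)\,\big(Q'(Y)\circ E\big)\,U_r(X).\label{eq:dphi}
\end{equation}
The scalar coefficients in this double sum have total absolute value at most $2D^2$.

We will apply these formulas to formal power series $A=\sum_lA_l\alpha^l$ with random coefficients in a normed space. For $0\le j\le k$, define
\[
[A]_j=\sum_{l=0}^j4^l\,\|A_l\|_{L^{k^2/l}},
\]
where $L^{k^2/0}$ means $L^\infty$. Consider any bilinear product that is submultiplicative for the underlying norms. H\"older's inequality gives
\begin{equation}
[AA']_j\le[A]_j[A']_j,\qquad\text{and}\qquad[AA']_{j+1}\le[A]_j[A']_{j+1}\ \text{ if }A'_0=0\text{ and }j<k.\label{eq:holder}
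\end{equation}
This covers matrix products in the spectral norm, elementwise products in the max-norm, and compositions of linear maps.

\begin{lem}\label{lem:local}
Fix $\bar Y\in\S_G^n$, and let $Y\in\V_G$ satisfy $\|Y-\bar Y\|_{\max}\le\theta$. Put $X=Q(Y)$ and $\bar X=Q(\bar Y)$. Then
\begin{gather*}
\|X-\bar X\|\le2d\theta,\qquad\|Q'(Y)\|_{\max}\le2,\qquad\|U_l(X)\|\le2\quad(l\le D),\\
\|\Phi(Y)\|\le2D,\qquad\|\nabla\Phi(Y)\|\le1+\frac1{2T}.
\end{gather*}
The same holds for a random power series $Y$ with constant term $\bar Y$, if every norm in the hypothesis and the conclusions is replaced by the corresponding $[\cdot]_j$.
\end{lem}
\begin{proof}
We use only the triangle inequality, submultiplicativity, and bounds at the fixed real point $\bar Y$. By (\ref{eq:holder}), the argument therefore proves both versions.

Expand each $q_{i,j}$ about $\bar Y_{i,j}$. Since $B\theta\le1/2$,
\[
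\|X-\bar X\|_{\max}\le\sum_{l\ge1}B^{l-1}\theta^l\le2\theta,\qquad\|Q'(Y)\|_{\max}\le\sum_{l\ge0}(B\theta)^l\le1+2B\theta.
\]
This proves the first two bounds.

The real symmetric matrix $\bar X$ has norm at most $1/2$. Since $|U_l(x)|\le(1-x^2)^{-1/2}$ on $(-1,1)$, we have $\|U_l(\bar X)\|\le6/5$. If $\|U_r(X)\|\le2$ for all $r<l$, then (\ref{eq:cheb}) gives
\[
\|U_l(X)-U_l(\bar X)\|\le2D\cdot\tfrac65\cdot2d\theta\cdot2\le10dD\theta\le\tfrac45.
\]
Induction on $l$ proves the third bound, and the fourth follows.

In an eigenbasis of $\bar X$, the derivative $\nabla p(\bar X)$ of the matrix function $p$ multiplies each element by a divided difference of $p$. Thus $\|\nabla p(\bar X)\|\le1$. Comparing the expansions term by term gives
\[
\|\nabla p(X)-\nabla p(\bar X)\|\le2D^2\cdot2\cdot2\cdot10dD\theta=80dD^3\theta.
\]
Consequently, $\|\nabla\Phi(Y)\|\le(1+80dD^3\theta)(1+2B\theta)\le e^{1/(4T)}\le1+1/(2T)$.
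\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}

Introduce a complex noise amplitude $\alpha$ by setting
\begin{equation}
Y_0(\alpha)=0,\qquad Y_t(\alpha)=\Pi\Big(\Phi(Y_{t-1}(\alpha))\big(I+\alpha(W_t-I)\big)\Big).\label{eq:alpha}
\end{equation}
For fixed probes, this is holomorphic near $\alpha=0$. Write its Taylor series as $\bar Y_t+\sum_{l\ge1}Y_{t,l}\alpha^l$. We do not assume that the series converges at $\alpha=1$.

Near the origin, $Y_t(\alpha)$ is a fixed holomorphic function of $\alpha(W_1-I),\dots,\alpha(W_t-I)$. So $Y_{t,l}$ is a homogeneous polynomial of degree $l$ in the elements of $W_1-I,\dots,W_t-I$. Independence and Lemma~\ref{lem:weights} give
\begin{equation}
\E Y_{t,l}=0\qquad(1\le l\le k).\label{eq:meanzero}
\end{equation}
This is where the cancellation in the weights is used. It lets us bound each coefficient by its gradient, which can in turn be bounded using only the coefficients of lower order.

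\begin{lem}\label{lem:coef}
For $t\le T$ and $1\le l\le k$, the random variable $\|Y_{t,l}\|_{\max}$ has $L^{k^2/l}$ norm at most $4^{-l}\theta/k$.
\end{lem}
\begin{proof}
Let $0\le j<k$, and assume the claim for all $l\le j$ and all $t$. Then $[Y_t(\alpha)-\bar Y_t]_j\le\theta$ in the max-norm, so Lemma~\ref{lem:local} applies with $[\cdot]_j$.

Let $z\in\R^{nsT}$ collect all probes, and set $J_t=\sum_{l\ge1}\alpha^l\nabla_zY_{t,l}$. This series has no constant term, and $J_0=0$. Differentiating (\ref{eq:alpha}) gives
\[
J_t=(\mathcal L_t+\alpha\mathcal N_t)J_{t-1}+\alpha\mathcal S_t,
\]
where
\begin{align*}
\mathcal L_t[E]&=\Pi\big(\nabla\Phi(Y_{t-1}(\alpha))[E]\big),\\
\mathcal N_t[E]&=\Pi\big(\nabla\Phi(Y_{t-1}(\alpha))[E]\,(W_t-I)\big),\\
\mathcal S_t[\dot z]&=\Pi\big(\Phi(Y_{t-1}(\alpha))\,\nabla_zW_t[\dot z]\big).
\end{align*}
Lemma~\ref{lem:local} gives $[\mathcal L_t]_j\le1+1/(2T)$.

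By (\ref{eq:dphi}), the coefficient of order $l\le j$ in $\mathcal N_t$ is a linear combination of maps
\[
E\mapsto\Pi\big(A(H\circ E)A'(W_t-I)\big).
\]
Here $A$, $H$ and $A'$ are coefficients of the three series in (\ref{eq:dphi}), with orders adding up to $l$. They are independent of the probes at step $t$. Conditionally on the earlier probes, Lemma~\ref{lem:noise} bounds the $L^{k^2/(l+1)}$ norm of this map by $\delta\|A\|\|H\|_{\max}\|A'\|$. Its unconditional $L^{k^2/(l+1)}$ norm is thus at most the $L^{k^2/l}$ norm of that product. Apply H\"older's inequality and Lemma~\ref{lem:local}, and treat $\mathcal S_t$ in the same way. We obtain
\[
[\alpha\mathcal N_t]_{j+1}\le4\delta\cdot2D^2\cdot2^3\le\frac1{2T},\qquad[\alpha\mathcal S_t]_{j+1}\le4\delta\cdot2D.
\]
The second inequality in (\ref{eq:holder}) now gives
\[
[J_t]_{j+1}\le(1+1/T)[J_{t-1}]_{j+1}+8D\delta.
\]
Since $\sum_{i<T}(1+1/T)^i\le2T$, we conclude that $[J_t]_{j+1}\le16TD\delta$ for all $t\le T$.

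Put $r=k^2/(j+1)$, so that $k\le r\le k^2$. The real and imaginary parts of each element of $Y_{t,j+1}$ are polynomials in $z$. They have mean zero by (\ref{eq:meanzero}), and their gradients have norm at most $\|\nabla_zY_{t,j+1}\|$. Apply (\ref{eq:pisier}) to each. Taking a maximum over at most $n^2$ elements costs a factor $n^{2/r}\le2$. Hence, by (\ref{eq:delta}),
\[
4^{j+1}\big\|\,\|Y_{t,j+1}\|_{\max}\big\|_{L^r}\le8k\,[J_t]_{j+1}\le128kTD\delta\le\theta/k.\qedhere
\]
\end{proof}

It remains to compare the actual iterates with the Taylor polynomials
\[
\tilde Y_t(\alpha)=\bar Y_t+\sum_{l=1}^kY_{t,l}\alpha^l .
\]
Their residual is exponentially small in $k$, so here we can afford to lose powers of $n$.

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Consider the inequalities
\begin{equation}
\|Y_{t,l}\|_{\max}\le2^{-l}\theta/k,\qquad\sum_a|w_a|\,\|z_{t,a}\|_2^2\le32nk^2\qquad(1\le t\le T,\ 1\le l\le k).\label{eq:good}
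\end{equation}
By Markov's inequality, each fails with probability at most $2^{-k^2}$. For the first we use Lemma~\ref{lem:coef}. For the second, the sum has $L^{k^2}$ norm at most $16nk^2$.

Suppose that (\ref{eq:good}) holds. Then $\|\tilde Y_t(\alpha)-\bar Y_t\|_{\max}$ is at most $\theta$ for $|\alpha|\le2$, and at most $\theta/2$ at $\alpha=1$. The residual
\[
\rho_t(\alpha)=\Pi\Big(\Phi(\tilde Y_{t-1}(\alpha))\big(I+\alpha(W_t-I)\big)\Big)-\tilde Y_t(\alpha)
\]
is therefore holomorphic on a neighborhood of the disk $|\alpha|\le2$. On this disk, Lemma~\ref{lem:local} gives
\[
\|\rho_t(\alpha)\|_F\le2D\sqrt n\,(3+64nk^2)+2\sqrt n+n\theta\le140Dk^2n^2.
\]
By (\ref{eq:alpha}), the Taylor coefficients of $\rho_t$ of orders $0,\dots,k$ vanish. The Schwarz lemma yields
\[
\|\rho_t(1)\|_F\le70Dk^2n^22^{-k}\le70D\theta^2\le\frac\theta{16T},
\]
where we used $2^{-k/2}\le\theta^2/n^2$ and $k^22^{-k/2}\le1$.

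Let $\gamma_t=\|Y_t-\tilde Y_t(1)\|_F$ and $\Delta_t=\Phi(Y_{t-1})-\Phi(\tilde Y_{t-1}(1))$. Then $\gamma_0=0$ and
\[
Y_t-\tilde Y_t(1)=\Pi(\Delta_t)+\Pi\big(\Delta_t(W_t-I)\big)+\rho_t(1).
\]
Let $\mathcal E_t$ be the event that $Y_{t-1}$ is defined, and that both $Y_{t-1}$ and $\tilde Y_{t-1}(1)$ are within $\theta$ of $\bar Y_{t-1}$ in the max-norm. This event depends only on the probes before step $t$. On $\mathcal E_t$, integrate (\ref{eq:dphi}) along the segment between the two matrices. Lemma~\ref{lem:local} gives $\|\Delta_t\|_F\le(1+1/(2T))\gamma_{t-1}$. Conditionally on the earlier probes, Lemma~\ref{lem:noise} bounds the $L^{k^2}$ norm of $\|\Pi(\Delta_t(W_t-I))\|_F$ by $16D^2\delta\gamma_{t-1}\le\gamma_{t-1}/(8T)$. Hence
\begin{equation}
\Pr\Big(\mathcal E_t\text{ holds and }\|\Pi(\Delta_t(W_t-I))\|_F>\frac{\gamma_{t-1}}{2T}\Big)\le2^{-k^2}.\label{eq:bad}
\end{equation}

Exclude the events in (\ref{eq:bad}) and the failures of (\ref{eq:good}). Their total probability is at most $T(k+2)2^{-k^2}\le1/n$, because $nT\le2^k$. On the remaining event, $\gamma_{t-1}\le\theta/2$ implies $\mathcal E_t$, and then
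\begin{equation}
\gamma_t\le(1+1/T)\gamma_{t-1}+\frac\theta{8T}.\label{eq:gamma}
\end{equation}
By induction, $\gamma_t\le\theta/4$ for every $t\le T$. Thus $\|Y_t-\bar Y_t\|_{\max}\le\theta$, and Lemma~\ref{lem:local} gives the bound on $Q(Y_t)$.

Inequality (\ref{eq:gamma}) leaves room for a further error of $\theta/(16T)$ at each step. By (\ref{eq:good}), a relative error $\zeta$ in the weights changes a step by at most $64\zeta Dk^2n^{3/2}$ in the Frobenius norm. So $O(k)$ significant bits suffice.
\end{proof}

\section{\label{app:lower}Detecting Cycles with MDMC}

This appendix proves Theorem~\ref{thm:lower}. We encode the number of cycles in a Taylor coefficient of the MDMC solution, and recover it by extrapolation. We assume $m\ge2$ and discard isolated vertices.

\textbf{The graph.} We use color-coding~\cite{AYZ}. Color the vertices independently and uniformly by residues modulo $\ell$, and keep only the edges that increase the color by one. A given $\ell$-cycle survives with probability at least $\ell^{-\ell}$, so a constant number of repetitions suffices. Let $c$ be the number of surviving $\ell$-cycles.

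Replace each vertex by two binary trees with adjacent roots. One has a leaf for each incoming edge, and the other has a leaf for each outgoing edge. These leaves all have depth $h=\lceil\log_2m\rceil$, and a tree with no such leaf consists of its root. For each surviving edge, join its two leaves. The resulting undirected graph $G$ has maximum degree three and $n=O(m\log m)$ vertices.

The vertices form $g=\ell(2h+2)$ cyclically ordered layers, and edges join consecutive layers. Call a cycle \emph{transversal} if it has exactly one vertex in each layer. There are exactly $c$ transversal cycles, and each is an induced subgraph. Mark the edges between the first two layers. A cycle with an odd number of marked edges winds around the layers a nonzero number of times. So it has length at least $g$, with equality exactly when it is transversal.

\textbf{The instances.} Let $A$ be the symmetric adjacency matrix of $G$ with complex edge weights $|a_e|\le\tau_0=1/20$. Write $\|\cdot\|_\infty$ for the largest absolute row sum. The map
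\begin{equation}
K\mapsto A-P_G\big(K^2(I-K)^{-1}\big)\label{eq:K}
\end{equation}
preserves the ball $\|K\|_\infty\le1/5$ in $\V_G$, and has Lipschitz constant at most $9/16$ there. Its fixed point $K(A)$ is holomorphic in the weights on the open polydisk, and continuous on the closed one. It satisfies $P_G((I-K)^{-1})=I+A$. For real weights, $\hat X=I-K$ therefore solves MDMC with data $I+A$, and has condition number at most $3/2$.

Let $A_+$ have all weights equal to $1$, and obtain $A_-$ by negating the marked edges. We claim that
\begin{equation}
u(\tau)\equiv\tr K(\tau A_+)-\tr K(\tau A_-)=4gc\,\tau^g+O(\tau^{g+1}).\label{eq:u}
\end{equation}

\textbf{The leading coefficient.} By uniqueness, $K(SAS)=SK(A)S$ for every diagonal sign matrix $S$. Given a monomial in the weights, consider the subgraph of edges that have odd exponent. For a monomial in $K_{i,i}$, this subgraph has only even degrees, so it is a union of edge-disjoint cycles. For a monomial in $K_{i,j}$ with $i\ne j$, its vertices of odd degree are exactly $i$ and $j$.

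A monomial of $\tr K$ contributes to $u$ only if this subgraph has an odd number of marked edges, and its contribution is then doubled. Such a monomial has degree at least $g$. Equality holds only for the product $a_\Gamma$ of the weights on a transversal cycle $\Gamma$. It remains to show that $a_\Gamma$ has coefficient $2g$ in $\tr K$.

Set the weights outside $\Gamma$ to zero. Since $\Gamma$ is induced, iterating (\ref{eq:K}) from zero shows that $K$ is supported on the vertices and edges of $\Gamma$. Its linear part is $A$. By the parity rule above, every other squarefree monomial in $K$ has degree at least $g-1$. For an edge $e$ of $\Gamma$, we have
\[
K_e=a_e-\sum_{j\ge2}(K^j)_e .
\]
To find the coefficient of $a_\Gamma/a_e$, we may therefore replace $K$ by $A$ on the right. Exactly one walk contributes, namely the path $\Gamma\setminus e$, so the coefficient is $-1$. Finally, $\tr(I+A)(I-K)=n$ implies $\tr K=-2\sum_ea_eK_e$. The coefficient of $a_\Gamma$ in $\tr K$ is thus $2g$, which proves (\ref{eq:u}).

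\textbf{Extrapolation.} The function $v(x)=u(\tau_0x)/x^g$ is holomorphic in the unit disk. It is bounded by $n$, by the maximum principle, and $v(0)=4gc\,\tau_0^g$. Interpolate it at the points $x_i=(J+i)/(8J)\in[1/8,1/4]$, for $1\le i\le J$. By Hermite's remainder formula, the error at zero is at most
\[
n\prod_{i=1}^J\frac{x_i}{1-x_i}\le n3^{-J}.
\]
The Lagrange weights at zero have total absolute value at most
\[
\sum_{i=1}^J\frac{(2J)^{J-1}}{(i-1)!\,(J-i)!}=\frac{(4J)^{J-1}}{(J-1)!}\le11^J.
\]
Solving the two instances with data $I+\tau_0x_iA_\pm$ to elementwise accuracy $\epsilon$ determines $v(x_i)$ to within $2n\epsilon\,8^g$. Choose
\[
J=\lceil\log_3(n\,20^g)\rceil=O(\ell\log m),\qquad\epsilon=\big(2n\cdot160^g\cdot11^J\big)^{-1}=m^{-O(\ell)}.
\]
Then $v(0)$ is known to within $2\tau_0^g$, which determines the integer $c$.

\textbf{Exactness of thresholding.} Each instance has $\tau=\tau_0x_i\le1/80$. From (\ref{eq:K}), $\|K\|_\infty\le3\tau+\|K\|_\infty/4$, so $\|K\|_\infty\le4\tau$. Hence $\|K^2(I-K)^{-1}\|_\infty\le20\tau^2\le\tau/4$. It follows that $\hat X$ and $A_\pm$ have opposite signs on every edge, and that the elements of $\hat X^{-1}$ outside $G$ have modulus at most $\tau/4$.

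Thus $\hat X$ satisfies (\ref{eq:kkt}) for the unrestricted graphical lasso with $C=I+2\tau A_\pm$ and off-diagonal weight $\lambda=\tau$. For this problem $C_\lambda=I+\tau A_\pm$, so thresholding is exact. This completes the proof of Theorem~\ref{thm:lower}.\hfill$\square$

\end{document}
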